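\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,indentfirst}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\cW}{\mathcal W}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}

\title{Conditional lower bounds for parameterized set cover with small neighborhood property, tight at unit weights and depth one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum weight set cover with the $\tau$-{\em small neighborhood cover} ($\tau$-SNC) property has a sequential $\tau$-approximation, and Ran, Zhang and Zhang gave a parallel $\tau(1+3\varepsilon)$-approximation. This paper studies how far the ratio can be lowered, for fixed $\tau$, if the running time may be multiplied by any computable function of the optimal cover size. For $\tau\ge4$, we show that ratio $\lfloor\tau/2\rfloor-\varepsilon$ is impossible unless $\mathrm{FPT}=\mathrm{W[1]}$. For odd $\tau\ge3$, ratio $\lceil\tau/2\rceil-\varepsilon$ is impossible under the Parameterized Inapproximability Hypothesis. Both bounds hold for unit weights and layer depth one. For such instances and every $\tau\ge3$, we give a deterministic parameterized parallel algorithm with the matching ratio $\lceil\tau/2\rceil$.
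\end{abstract}

\section{Introduction}

This paper is about the limits of approximation for the {\em minimum weight set cover} (MinWSC) problem with a {\em small neighborhood cover} (SNC) property, when an optimal cover has few sets.

Agarwal {\it et al.} \cite{Agarwal} introduced the $\tau$-SNC property as a common generalization of bounded frequency and of the structure of intervals. Roughly, the elements can be removed in $L$ layers so that, when an element is removed, any collection of sets containing it can be replaced by $\tau$ of its members. Vertex cover, interval cover and bag interval cover all have $L=1$. A sequential $\tau$-approximation was given in \cite{Agarwal}. For $n$ elements and $m$ sets, Ran, Zhang and Zhang \cite{RZZ} obtained ratio $\tau(1+3\varepsilon)$ in $O(L\log_{1+\varepsilon}\frac{n^3}{\varepsilon^2}+\tau^32^\tau L^2\log n)$ rounds on $O(nm^\tau)$ machines.

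The known evidence that $\tau$ is the right ratio comes from instances in which every element lies in at most $\tau$ sets. If the optimal cover has $k$ sets, a search tree with $\tau^k$ leaves solves such an instance exactly. So this evidence says nothing about {\em fixed-parameter} (FPT) algorithms, which run in time $\Phi(k)(n+m)^{O(1)}$ for a computable function $\Phi$.

\subsection{Related work}

For frequency $\tau$, ratio $\tau-1-\varepsilon$ is NP-hard when $\tau\geq 3$ \cite{DGKR}, and Khot and Regev \cite{KR} derived hardness $\tau-\varepsilon$ from the Unique Games Conjecture. Karthik and Minzer \cite{KM} recently proved NP-hardness of ratio $\tau-\varepsilon$ for $\tau\ge4$.

General set cover has no constant-ratio FPT algorithm unless $\mathrm{FPT}=\mathrm{W[1]}$ \cite{KLM}, and nearly logarithmic lower bounds are now known \cite{GR,LZ}. These bounds cannot hold for a fixed $\tau$. Closer to our setting are results on bounded VC-dimension. Bringmann {\it et al.} \cite{BKMN} proved that exact set cover is W[1]-hard in dimension two. Kundu {\it et al.} \cite{KSSU} used gap clique to exclude FPT ratio $2-\varepsilon$ for partial set cover in dimension seven. Bounded VC-dimension does not imply the SNC property, so these results do not give lower bounds for it.

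On the algorithmic side, Fabia\'nski {\it et al.} \cite{FPST} obtained exact FPT algorithms when the incidence graph has no large ladder and no large co-matching. A $2$-SNC system with $L=1$ can contain both.

To our knowledge, this leaves two questions unanswered.

$Q_A$: Does the SNC property, like bounded frequency, allow an FPT algorithm whose ratio does not depend on $\tau$?

$Q_B$: Can an FPT algorithm improve on the ratio $\tau$ at all, and by how much?

\subsection{Our Contributions}

Throughout, $\tau$ is fixed. We answer $Q_A$ negatively, assuming $\mathrm{FPT}\ne\mathrm{W[1]}$: for $\tau\ge4$, no FPT algorithm has ratio $\lfloor\tau/2\rfloor-\varepsilon$ (Theorem~\ref{thm:even}). For odd $\tau\ge3$, the Parameterized Inapproximability Hypothesis (PIH) gives the bound $\lceil\tau/2\rceil-\varepsilon$ (Theorem~\ref{thm:odd}). The hard instances have unit weights and $L=1$, so the bounds apply to the whole class studied in \cite{Agarwal,RZZ}.

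For unit weights, $L=1$ and $\tau\ge3$, we answer $Q_B$ with a deterministic FPT algorithm of ratio $\lceil\tau/2\rceil$, which runs in $\Phi(k)\log^{O(1)}(n+m)$ parallel rounds (Theorem~\ref{thm:alg}). On these instances the best FPT ratio is therefore exactly $\lceil\tau/2\rceil$, under $\mathrm{FPT}\ne\mathrm{W[1]}$ for even $\tau$ and under PIH for odd $\tau$.

The W[1] lower bound rests on a statement about constraint satisfaction with short lists of labels. Guruswami, Ren and Sandeep \cite{GRS} proved hardness when every variable has a short list, and Liu {\it et al.} \cite{Liu} when the lists are short on average. We need it when only a small constant fraction of the variables have lists and the others are ignored (Lemma~\ref{lem:lists}). The use of a direct product with induction on the list size comes from \cite{GRS}. One deletion step is in the spirit of Zhu's proof of the fractional Hedetniemi conjecture \cite{Zhu}.

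The algorithm looks for $\lceil\tau/2\rceil$ sets whose union contains one optimal set, or twice as many whose union contains two. If this search does not lead to a recursive call, it builds many approximate solutions, and we show that some $\lceil\tau/2\rceil$ of them together form a cover. We borrow reweighting from \cite{BG}, the enumeration of approximate covers in bounded VC-dimension from \cite{BKL}, and the idea of applying Ramsey's theorem to candidates and uncovered elements from \cite{FPST}.

Section~\ref{sec2} collects definitions and cited results. Section~\ref{sec3} proves the lower bounds, and Section~\ref{sec4} gives the algorithm. Section~\ref{sec5} discusses what remains open.

\section{Preliminaries}\label{sec2}

A set system $(X,\cS)$ has $n=|X|$ elements and $m=|\cS|$ sets, and we put $N=n+m$. For $\cA\subseteq\cS$, let $\cU(\cA)$ be the union of $\cA$. We call $\cA$ a {\em cover} if $\cU(\cA)=X$, and assume that $\cS$ is a cover. All weights are $1$ from now on, and $\opt$ is the minimum size of a cover. The {\em neighborhood} $\Gamma(e)$ of an element $e$ is the union of the sets containing $e$. We write $[t]=\{1,\dots,t\}$.

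\begin{definition}[$\tau$-SNC and layer depth \cite{Agarwal}]
An element $e\in Y\subseteq X$ is a {\em $\tau$-SNC element of $Y$} if every collection $\cA$ of sets containing $e$ has a subcollection $\cB$ with $|\cB|\le\tau$ and $\cU(\cB)\cap Y=\cU(\cA)\cap Y$. The system is {\em $\tau$-SNC} if every nonempty $Y$ has such an element. Its {\em layer depth} $L$ is the number of steps needed to empty $X$ when each step removes all $\tau$-SNC elements of the remaining set.
\end{definition}

A {\em depth-one system} is a $\tau$-SNC system with $L=1$. In such a system every $e$ has a {\em base group set} $\cB(e)$, that is, at most $\tau$ sets containing $e$ whose union is $\Gamma(e)$.

\begin{example}\label{ex:bundle}
Call a collection an {\em $h$-bundle} if each element of its union lies in all but at most $h$ of its members. A single set is a $0$-bundle. Any $h+1$ members of an $h$-bundle have the same union as the whole bundle. So if the sets containing $e$ all belong to bundles with parameters $h_1,\dots,h_s$, and $\sum_i(h_i+1)\le\tau$, then $e$ is a $\tau$-SNC element of $X$.
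\end{example}

A family of sets is {\em irredundant} if each member has a {\em private} element, which lies in no other member.

\begin{lemma}\label{lem:irr}
A system is a depth-one system if and only if no irredundant family of $\tau+1$ sets has a common element. This property is preserved by deleting sets or elements, and it implies VC-dimension at most $\tau+1$.
\end{lemma}
\begin{proof}
No proper subfamily of an irredundant family has the same union. Conversely, any family can be reduced to an irredundant one without changing its union. This gives the equivalence, and the condition is clearly preserved by deletions. If $e_0,\dots,e_{\tau+1}$ were shattered, sets with traces $\{e_0,e_i\}$, $i\in[\tau+1]$, would be irredundant with common element $e_0$.
\end{proof}

We use Ramsey's theorem for hypergraphs and the following results.

\begin{lemma}[Lin \cite{Lin}]\label{lem:lin}
Let $\alpha>0$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no FPT algorithm with parameter $K$ distinguishes graphs with a $K$-clique from graphs whose cliques have at most $\alpha K$ vertices.
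\end{lemma}

\begin{lemma}[Erd\H{o}s and Rado \cite{ER}]\label{lem:sun}
Among more than $j!\,h^j$ distinct sets of size $j$ there is a sunflower with $h+1$ members. That is, any two of these members intersect in the same set, the kernel. The rest of a member is called its petal.
\end{lemma}

\begin{lemma}[Haussler \cite{Haussler}]\label{lem:pack}
Let $\mu$ be a probability distribution on $X$, and let a family of VC-dimension at most $d$ satisfy $\mu(S\triangle S')>\beta$ for all distinct members, where $0<\beta<1$. Then it has at most $\mathrm e(d+1)(2\mathrm e/\beta)^d$ members.
\end{lemma}

PIH \cite{LRSZ} concerns binary constraint systems with at most one constraint on each pair of variables, parameterized by the number of variables. It asserts that, for some $\gamma>0$, no FPT algorithm distinguishes satisfiable systems from those in which every assignment violates at least a $\gamma$ fraction of the constraints. See \cite{GLRSW} for background.

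A {\em label cover} instance is a bipartite graph with edge set $E$ and no isolated vertex, with a nonempty label set $\Sigma_w$ for each vertex $w$. Each edge $uv$, where $u$ is on the left, carries a map $\pi_{uv}\colon\Sigma_u\to\Sigma_v$. A labeling $\sigma$ satisfies $uv$ if $\pi_{uv}(\sigma(u))=\sigma(v)$. The {\em value} is the largest fraction of edges satisfied by a labeling.

\begin{lemma}\label{lem:lc}
Under PIH, for every $\delta>0$, no FPT algorithm with parameter $|E|$ distinguishes label cover instances of value $1$ from those of value at most $\delta$.
\end{lemma}

This consequence is standard. The constraint--variable game of a binary system has value $1$ or at most $1-\gamma/2$. Rao's parallel repetition theorem for projection games \cite{Rao} lowers the second value to $\delta$ with a number of repetitions depending only on $\gamma$ and $\delta$.

\section{Lower bounds for set cover with $\tau$-SNC}\label{sec3}

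In both constructions the sets have names. Identifying sets that happen to be equal affects neither $\opt$ nor the SNC property.

\subsection{Construction}

Let $G$ be a graph whose vertices are partitioned into independent sets $V_1,\dots,V_K$. Two vertices are {\em compatible} if they are equal or adjacent. A {\em label} of a tuple $x\in[K]^t$ is a member of $V_{x_1}\times\dots\times V_{x_t}$. Two labels are compatible if they are compatible in every coordinate. Since each $V_i$ is independent,
\begin{equation}\label{eq:agree}
\mbox{compatible labels of $x$ and $x'$ are equal in every coordinate $c$ with $x_c=x'_c$.}
\end{equation}

For integers $h,t\ge1$, the system $\mathcal I(G,h,t)$ has a set $S(x,a)$ for each $x\in[K]^t$ and each label $a$ of $x$. Its elements are the quadruples $(x,A,x',A')$, with $x=x'$ allowed, such that
\begin{itemize}
\item $A$ and $A'$ are sets of at most $h$ labels of $x$ and of $x'$, respectively, and
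\item no label in $A$ is compatible with a label in $A'$.
\end{itemize}
This element lies in $S(x,a)$ for all $a\notin A$, in $S(x',a')$ for all $a'\notin A'$, and in no other set. We assume $|V_i|>h$ for all $i$, so that every element lies in some set.

A cover can always spend $h+1$ sets on a tuple. The next definition describes the tuples on which it spends less.

\begin{definition}[list system]
An {\em $h$-list system} on $[K]^t$ is a set $\cG\subseteq[K]^t$, with a set $\Lambda(x)$ of at most $h$ labels for each $x\in\cG$, such that for all $x,x'\in\cG$ some label in $\Lambda(x)$ is compatible with some label in $\Lambda(x')$. Its {\em density} is $|\cG|/K^t$.
\end{definition}

Taking $x=x'$ shows that the lists are nonempty.

\subsection{Analysis}

\begin{lemma}\label{lem:lists}
For every $h\ge0$ and $\theta>0$ there are $t\ge1$ and $\alpha>0$, independent of $G$ and $K$, with the following property. If all cliques of $G$ have at most $\alpha K$ vertices, then every $h$-list system on $[K]^t$ has density less than $\theta$.
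\end{lemma}

\begin{proof}
We use induction on $h$. A $0$-list system is empty. For $h\ge1$, let $t_0,\alpha_0$ be the constants for $h-1$ and $\theta/(4h^2)$, and put
$$
C=h\cdot h!\,h^h,\qquad q=(h(h+1))^2,\qquad s=qt_0,\qquad t=h^2s,
$$
$$
\theta_1=\tfrac{\theta}{2}\,(2Ch^h)^{-h^2},\qquad \alpha=\min\{\alpha_0,\ \theta_1/(2h^2)\}.
$$
Suppose that $(\cG,\Lambda)$ has density at least $\theta$. Split the $t$ coordinates into $h^2$ {\em blocks} of length $s$, and write $|_j$ for restriction to block $j$. Call $y\in[K]^s$ {\em rich for $j$} if the restricted list $\Lambda(x)|_j$ takes more than $C$ values as $x$ ranges over the members of $\cG$ with $x|_j=y$.

\medskip
{\bf Claim 1.} For each $j$, less than a $\theta/(2h^2)$ fraction of all $y$ are rich for $j$.

Suppose this fails for $j$. For each rich $y$, more than $h!\,h^h$ of its restricted lists have the same size. By Lemma~\ref{lem:sun} we can fix a sunflower of $h+1$ of them. Its kernel $\Lambda^*(y)$ has at most $h-1$ labels.

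The union of the sunflower has at most $h(h+1)$ labels. For each two of them choose a coordinate in which they differ, so that at most $q/2$ coordinates are chosen. Split the block into $q$ segments of length $t_0$. By averaging, there is a segment $D$ that contains no chosen coordinate for at least half of the rich $y$. Averaging again, we can fix the coordinates outside $D$ so that the rich $y$ of this kind with these fixed coordinates form a set $Y$ of density at least $\theta/(4h^2)$ in $[K]^D$.

Call the part of a restricted label outside $D$ its {\em signature}. For $y\in Y$, distinct labels in the sunflower of $y$ have distinct signatures. Let $y,y'\in Y$. Since there are $h+1$ disjoint petals, we can choose a member $A'$ of the sunflower of $y'$ whose petal shares no signature with $\Lambda^*(y)$. We can then choose a member $A$ of the sunflower of $y$ whose petal shares no signature with $A'$.

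Both $A$ and $A'$ are restrictions of lists, so some $a\in A$ and $a'\in A'$ are compatible. By \eqref{eq:agree} they have the same signature. Hence $a\in\Lambda^*(y)$, and therefore $a'\in\Lambda^*(y')$. Thus the kernels, restricted to $D$, form an $(h-1)$-list system of density at least $\theta/(4h^2)$ on $[K]^{t_0}$. This contradicts the induction hypothesis, and Claim 1 follows.

\medskip
Discard every $x\in\cG$ such that $x|_j$ is rich for some $j$. Density at least $\theta/2$ remains. Enumerate each list as $a^1(x),\dots,a^h(x)$, with repetitions if needed. Given $j$ and $x|_j=y$, the sequence $(a^i(x)|_j)_{i\in[h]}$ now takes at most $Ch^h$ values. For each pair $(j,y)$ that occurs, choose one of these values independently and uniformly, and call it $(F^i_j(y))_{i\in[h]}$. Each $x$ satisfies
\begin{equation}\label{eq:prod}
a^i(x)|_j=F^i_j(x|_j)\quad\mbox{for all $i$ and $j$}
\end{equation}
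with probability at least $(Ch^h)^{-h^2}$. Fix a choice for which at least this fraction of the tuples satisfy \eqref{eq:prod}, and keep only these tuples.

Index the blocks by the pairs $j=(i,i')\in[h]^2$. Call block $(i,i')$ {\em merged} for $x$ if $a^i(x)$ and $a^{i'}(x)$ agree on it. There is a set $\cG'$ of kept tuples, of density at least $\theta_1$, that all have the same merged blocks.

For a merged block $j=(i,i')$, let $H_j$ be the graph on $\{x|_j\colon x\in\cG'\}$ in which $y$ and $y'$ are adjacent when $F^i_j(y)$ and $F^i_j(y')$ are incompatible. On an independent set of $H_j$, the first coordinates of the labels $F_j^i(y)$ form a clique of $G$, so $y_1$ takes at most $\alpha K$ values. Hence
\begin{equation}\label{eq:indep}
\mbox{every independent set of $H_j$ has at most $\alpha K^s$ members.}
\end{equation}

{\bf Claim 2.} Let $J$ be a set of merged blocks. Every $Y\subseteq\cG'$ of density greater than $|J|\alpha$ contains $x,x'$ that are adjacent in $H_j$ on each block $j\in J$ and equal on all other blocks.

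If $J=\emptyset$, take $x=x'$. Otherwise fix $j\in J$. A {\em partner} of $x\in Y$ is a member of $Y$ that is adjacent to $x$ on block $j$ and equal to $x$ elsewhere. Among the tuples with given values outside block $j$, those without a partner give an independent set of $H_j$. By \eqref{eq:indep}, deleting all tuples without a partner loses density at most $\alpha$. By induction on $|J|$, the rest contains a pair $x,x'$ as required for $J\setminus\{j\}$. Replacing $x$ by a partner proves Claim 2.

\medskip
Since $\theta_1>h^2\alpha$, Claim 2 applies to $\cG'$ and the set of all merged blocks. Let $x,x'$ be the resulting pair, and consider any $j=(i,i')$. If $j$ is merged, then $a^i(x)|_j=F^i_j(x|_j)$ and $a^{i'}(x')|_j=F^i_j(x'|_j)$ are incompatible. If not, then $x|_j=x'|_j$, and \eqref{eq:prod} gives $a^{i'}(x')|_j=a^{i'}(x)|_j\ne a^i(x)|_j$. By \eqref{eq:agree}, the labels $a^i(x)$ and $a^{i'}(x')$ are again incompatible. So $\Lambda(x)$ and $\Lambda(x')$ contain no compatible pair, a contradiction.
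\end{proof}

\begin{theorem}\label{thm:even}
Let $\tau\ge4$ and $0<\varepsilon<1$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, no FPT algorithm with parameter $k$ distinguishes $\opt\le k$ from $\opt>(\lfloor\tau/2\rfloor-\varepsilon)k$ on $\tau$-SNC systems with unit weights and layer depth one.
\end{theorem}

\begin{proof}
Put $h=\lfloor\tau/2\rfloor-1$ and $\theta=\varepsilon/(h+1)$, and take $t,\alpha$ from Lemma~\ref{lem:lists}. Given an instance of Lemma~\ref{lem:lin}, let $V_1,\dots,V_K$ be copies of its vertex set, padded with isolated vertices. Join vertices in different copies when their originals are adjacent. The resulting graph $G$ has a $K$-clique in the first case, and only cliques of size at most $\alpha K$ in the second.

Construct $\mathcal I(G,h,t)$ and set $k=K^t$. This takes polynomial time, as $h$ and $t$ are constants. For each $x$, the sets $S(x,\cdot)$ form an $h$-bundle, and each element lies in sets of at most two of these bundles. Since $2(h+1)\le\tau$, Example~\ref{ex:bundle} shows that this is a depth-one system.

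A $K$-clique gives every tuple $x$ a label $a_x$, and these labels are pairwise compatible. No element $(x,A,x',A')$ can have both $a_x\in A$ and $a_{x'}\in A'$. So the $k$ sets $S(x,a_x)$ form a cover.

Now suppose all cliques have size at most $\alpha K$, and take any cover. Let $\Lambda(x)$ be the set of labels $a$ such that $S(x,a)$ is chosen, and let $\cG=\{x\colon|\Lambda(x)|\le h\}$. If the lists of $x,x'\in\cG$ contained no compatible pair, then $(x,\Lambda(x),x',\Lambda(x'))$ would be an uncovered element. Hence $\cG$ is an $h$-list system, and $|\cG|<\theta k$ by Lemma~\ref{lem:lists}. The cover thus has more than $(1-\theta)(h+1)k=(\lfloor\tau/2\rfloor-\varepsilon)k$ sets.
\end{proof}

\subsection{Odd values of $\tau$}

The construction above places each element in two $h$-bundles. Under PIH, the second bundle can be replaced by $h$ single sets, which lowers $\tau$ by one.

\begin{theorem}\label{thm:odd}
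Let $\tau\ge3$ be odd and $0<\varepsilon<1$. Under PIH, no FPT algorithm with parameter $k$ distinguishes $\opt\le k$ from $\opt>(\lceil\tau/2\rceil-\varepsilon)k$ on $\tau$-SNC systems with unit weights and layer depth one.
\end{theorem}

\begin{proof}
Write $\tau=2h+1$ and $r=h+1$. Choose an integer $t$ with $r\frac{t-1}{t+1}>r-\varepsilon$, and take an instance of Lemma~\ref{lem:lc} with $\delta=1/(rt^3)$. Make $t\deg(u)$ copies of each left vertex $u$, and $\deg(v)$ copies of each right vertex $v$. Let $k=(t+1)|E|$ be the total number of copies.

Create a set $S(x,a)$ for each copy $x$ of a left vertex $u$ and each $a\in\Sigma_u$. Create a set $Q(y,b)$ for each copy $y$ of a right vertex $v$ and each $b\in\Sigma_v$. We say that the label $a$ of $u$ {\em implies} $Q(y,\pi_{uv}(a))$ for every edge $uv$ and every copy $y$ of $v$.

The elements are the triples $(x,A,\varphi)$, where $x$ is a copy of a left vertex $u$, $A\subseteq\Sigma_u$ has size at most $h$, and $\varphi$ assigns to each $a\in A$ a set implied by $a$. This element lies in $S(x,a)$ for $a\notin A$ and in $\varphi(a)$ for $a\in A$. The construction takes polynomial time. The sets containing an element come from one $h$-bundle and at most $h$ single sets, so this is a depth-one system by Example~\ref{ex:bundle}.

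Suppose a labeling satisfies all edges. For each copy take the set given by its label. If $x$ has label $a$, then $(x,A,\varphi)$ is covered by $S(x,a)$ when $a\notin A$, and by $\varphi(a)$ when $a\in A$. So $\opt\le k$.

Suppose the value is at most $\delta$. We show that every cover has at least $r(t-1)|E|>(r-\varepsilon)k$ sets. We may assume that it has at most $rt|E|$ sets. For each right vertex $v$, take a copy with the fewest chosen sets, and let $\Lambda(v)$ be their labels. Then $\sum_{uv\in E}|\Lambda(v)|\le rt|E|$.

Call a left vertex $u$ {\em cheap} if some copy $x$ of $u$ has at most $h$ chosen sets, and let $A$ be their labels. For some $a_u\in A$, all sets implied by $a_u$ are chosen. Otherwise we could let $\varphi(a)$ be an unchosen set for each $a\in A$, and $(x,A,\varphi)$ would be uncovered.

Let $E'$ be the set of edges at cheap vertices. Label each cheap $u$ by $a_u$, and each $v$ with $\Lambda(v)\neq\emptyset$ by a uniform member of $\Lambda(v)$. Label the other vertices arbitrarily. The expected number of satisfied edges and the Cauchy--Schwarz inequality give
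$$
\delta|E|\ \ge\ \sum_{uv\in E'}\frac1{|\Lambda(v)|}\ \ge\ \frac{|E'|^2}{rt|E|}.
$$
So $|E'|\le|E|/t$. The left vertices that are not cheap have $t(|E|-|E'|)\ge(t-1)|E|$ copies, each with at least $r$ chosen sets.
\end{proof}

Both theorems also exclude parallel algorithms with $\Phi(k)N^{O(1)}$ rounds and machines, by sequential simulation. They exclude randomized algorithms under the randomized forms of the hypotheses.

\section{Parallel algorithm for unit weights and depth one}\label{sec4}

In this section $(X,\cS)$ is a depth-one system, $\tau\ge3$, and $r=\lceil\tau/2\rceil$. Thus $r\ge2$ and $\tau\le2r$.

\subsection{Algorithm}

Let $k$ be a guess for $\opt$. A {\em move} is a pair $(\cA,j)$ with $j\in\{1,2\}$, $\cA\subseteq\cS$ and $|\cA|\le jr$. It is {\em safe} if $X\setminus\cU(\cA)$ can be covered by at most $k-j$ sets. After a safe move we can recurse without losing the ratio $r$.

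A {\em test} is a pair $(e,\cA)$ with $e\in X$, $\cA\subseteq\cS$ and $|\cA|\le r$. Let $\Theta$ be the set of tests. The test $(e,\cA)$ {\em absorbs} a set $S$ if $S\subseteq\cU(\cA)$. It absorbs a pair $\{S,R\}$ of distinct sets if $S\cup R\subseteq\Gamma(e)$. If it absorbs a member of a cover of size $k$, then $(\cA,1)$ is safe. If it absorbs a pair of members, then $(\cB(e),2)$ is safe.

Let $M=M(k,\tau)$ be the Ramsey number specified in the proof of Lemma~\ref{lem:main}, and put
$$
\eta=\frac1{6(r+3)kM^{r+2}},\qquad \beta=\frac{\eta}{(\tau+2)k^2},\qquad T=\left\lceil\frac{\log_2|\Theta|}{\eta}\right\rceil .
$$
Given a distribution $\mu$ on $\Theta$, a set or pair is {\em heavy} if a random test absorbs it with probability greater than $\beta$, and {\em light} otherwise. For $Y\subseteq X$, we write $\mu(Y)$ for the probability that the element of a random test lies in $Y$.

Algorithm~\ref{alg1} returns either a short list of moves or a {\em candidate}. A candidate is a $k$-tuple $P$ of sets, called its {\em entries}, together with a cover $\cC(P(c))$ of at most $\tau k$ sets for each $c\in[k]$.

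\begin{algorithm}[H]
\caption{Probe$(X,\cS,k,\mu)$}\label{alg1}
\begin{algorithmic}[1]
\FOR{each light set $S$ in parallel}
\STATE $\cS_S\leftarrow\{S\}\cup\{R\colon\{S,R\}\mbox{ is a light pair}\}$; $\cC(S)\leftarrow\emptyset$
\STATE if $\cS_S$ is a cover, repeat $k$ times: if some $e$ is not covered by $\cC(S)$, add to $\cC(S)$ a base group set of $e$ in $(X,\cS_S)$\label{l:ext}
\STATE call $S$ {\em extendable} if $\cC(S)$ is a cover
\ENDFOR
\STATE greedily find a maximal family $\mathcal E$ of extendable sets with $\mu(S\triangle S')>\beta$ for all distinct $S,S'\in\mathcal E$
\IF{for some $P\in\mathcal E^k$, the elements that do not lie in exactly one entry of $P$ have measure at most $k^2\beta$}\label{l:if}
\RETURN the candidate $P$, with the covers $\cC(P(c))$
\ENDIF
\STATE greedily choose tests until every heavy set and heavy pair is absorbed\label{l:greedy}
\RETURN the moves $(\cA,1)$ and $(\cB(e),2)$ for all chosen tests $(e,\cA)$
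\end{algorithmic}
\end{algorithm}

Entries are counted with multiplicity. A candidate {\em passes} the test $(e,\cA)$ if
\begin{itemize}
\item[(a)] $e\in P(c)$ for exactly one $c\in[k]$,
\item[(b)] the test absorbs no entry, and
\item[(c)] the test absorbs no pair $\{P(c),R\}$ with $R\in\cC(P(c))\setminus\{P(c)\}$.
\end{itemize}
Otherwise it {\em fails} the test. Algorithm~\ref{alg2} reweights the tests so that each of them is passed by almost all candidates.

\begin{algorithm}[H]
\caption{Cover$(X,\cS,k)$}\label{alg2}
\begin{algorithmic}[1]
\STATE if $X=\emptyset$, return $\emptyset$; otherwise, if $k=0$, return ``none''
\STATE give every test weight $1$
\FOR{$T$ epochs}
\STATE run Probe$(X,\cS,k,\mu)$ with $\mu$ proportional to the weights
\IF{it returns a list of moves}
\STATE for each listed $(\cA,j)$ and each $0\le k'\le k-j$ in parallel, run Cover with guess $k'$ on the restriction to $X\setminus\cU(\cA)$
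\RETURN $\cA\cup\cA'$ for a call that returned a cover $\cA'$, or ``none'' if no call did
\ENDIF
\STATE store the candidate and double the weight of every test it fails
\ENDFOR
\RETURN the entries of at most $r$ stored candidates that together cover $X$, or ``none'' if there are no such candidates
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:probe}
A list returned by Probe has $O(1+\beta^{-1}\log m)$ moves, and it contains a safe move if $\opt=k$. A candidate returned by Probe fails a $\mu$-random test with probability at most $\eta$.
\end{lemma}

\begin{proof}
There are at most $m^2$ heavy sets and pairs. By averaging, some test absorbs more than a $\beta$ fraction of those not yet absorbed. This bounds the length of the list.

Let $\cO$ be a cover of size $k$. If $\cO$ has a heavy member or a heavy pair, then the list contains a safe move. Suppose it has neither. We show that Probe then returns a candidate.

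For $S\in\cO$ we have $\cO\subseteq\cS_S$. Each addition in line~\ref{l:ext} completely covers a member of $\cO$ that was not completely covered before. So every $S\in\cO$ is extendable. If $e$ lies in two members of $\cO$, then any test with element $e$ absorbs this pair. Hence the elements not covered exactly once by $\cO$ have measure at most $\binom k2\beta$. Replace each $S\in\cO$ by some $S'\in\mathcal E$ with $\mu(S\triangle S')\le\beta$. The measure grows by at most $k\beta$, so the condition in line~\ref{l:if} holds.

Finally, a returned candidate violates (a), (b) and (c) with probability at most $k^2\beta$, $k\beta$ and $\tau k^2\beta$, respectively. The sum is at most $\eta$.
\end{proof}

\begin{lemma}\label{lem:mw}
If Cover stores $T$ candidates, then each test is failed by at most $3\eta T$ of them.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:probe}, an epoch multiplies the total weight by at most $1+\eta$. A test failed $F$ times has weight $2^F\le|\Theta|(1+\eta)^T\le2^{3\eta T}$.
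\end{proof}

The factor one half comes from the next lemma. If no $r$ candidates form a cover, we find about two irredundant sets per candidate through a single element.

\begin{lemma}\label{lem:main}
If Cover stores $T$ candidates, then the entries of at most $r$ of them cover $X$.
\end{lemma}

\begin{proof}
Suppose not. We construct an irredundant family of $2r+1>\tau$ sets with a common element, contrary to Lemma~\ref{lem:irr}.

\medskip
{\em Sampling.} Draw $P_1,\dots,P_M$ independently and uniformly from the stored candidates, and fix an order on $X$. Define the following elements.
\begin{itemize}
\item For an $r$-subset $J\subseteq[M]$, let $f(J)$ be the first element that lies in no entry of any $P_j$ with $j\in J$.
\item For an $(r+1)$-subset $J$, $a\in[r+1]$ and $c\in[k]$, let $j$ be the $a$-th smallest member of $J$. Let $g_{a,c}(J)$ be the first element of $P_j(c)\setminus\bigcup_{j'\in J\setminus\{j\}}P_{j'}(c)$, or the first element of $X$ if this difference is empty.
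\end{itemize}
Below, $z$ stands for any of the functions $f$ and $g_{a,c}$. We require that
\begin{equation}\label{eq:generic}
\mbox{$P_i$ passes the test $(z(J),\emptyset)$ for all $z$, $J$ and $i\notin J$.}
\end{equation}
We also require that $P_i$ passes $(f(J),\{P_j(c)\colon j\in J\})$ for all $r$-subsets $J$, all $c$ and all $i\notin J$.

Each of these tests is determined by the candidates indexed by $J$, so it is independent of $P_i$. By Lemma~\ref{lem:mw}, each requirement fails with probability at most $3\eta$. There are at most $(r+3)kM^{r+2}$ requirements, so we can fix a sample that meets them all. By (b), the difference in the definition of $g_{a,c}(J)$ is then never empty.

\medskip
{\em Tracks and positions.} For $c\in[k]$, the {\em primary track} $c$ is the sequence $(P_i(c))_{i\in[M]}$. Write the cover stored with $P_i(c)$ as a sequence of exactly $\tau k$ sets, with repetitions if needed. For each $d\in[\tau k]$, the $d$-th sets of these covers form a {\em secondary track} of $c$.

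The {\em position} of an index $i$ relative to $J=\{j_1<\dots<j_s\}$ is {\em point $a$} if $i=j_a$. It is {\em gap $l$} if $i\notin J$ and exactly $l$ members of $J$ are smaller than $i$. From left to right, the positions are
$$
\mbox{gap }0,\ \mbox{point }1,\ \mbox{gap }1,\ \dots,\ \mbox{point }s,\ \mbox{gap }s .
$$

Put $b=r(2r+1)\tau+1$. For each function $z$ on $s$-subsets and each track $Q$, color every $s$-subset $J$ by the sequence of truth values of $z(J)\in Q_j$, $j\in J$. Color every $(s+1)$-subset $J'$ by the sequence of truth values of $z(J'\setminus\{i\})\in Q_i$, $i\in J'$. The numbers of colorings and colors depend only on $k$ and $\tau$. We choose $M$ so that Ramsey's theorem gives a set $I\subseteq[M]$ of size $(r+2)((r+2)b+1)$ that is homogeneous for all these colorings.

For $J\subseteq I$ and $i\in I$, whether $z(J)\in Q_i$ now depends only on the position of $i$ relative to $J$. When it does lie in $Q_i$, we say that $Q$ {\em holds $z$} at that position.

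{\em Mark} $(r+2)b$ indices of $I$, leaving at least $r+1$ unmarked indices between consecutive marks and at both ends. Split the marked indices into consecutive blocks $B_0<B_1<\dots<B_{r+1}$ of size $b$. Suppose we assign positions to some marked indices in weakly increasing order, using no point twice. Filling the unused points with unmarked indices gives a set $J\subseteq I$ that realizes this assignment. We call this {\em placing} the indices.

A track $Q$ is {\em thin} if no element lies in $Q_i$ for more than $\tau$ marked indices $i$.

\medskip
{\bf Claim 1.} If a track is not thin and holds $z$ at a position $\pi$, then it holds $z$ at all gaps left of $\pi$ or at all gaps right of $\pi$.

Otherwise the track $Q$ does not hold $z$ at some gap on each side of $\pi$. Place any marked $i$ at $\pi$, the smaller marked indices in the left gap, and the larger ones in the right gap. Then $z(J)$ is private to $Q_i$ among the sets of $Q$ with marked indices. These sets are thus irredundant, and $Q$ is thin by Lemma~\ref{lem:irr}. This proves Claim 1.

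\medskip
By \eqref{eq:generic} and (a), exactly one primary track holds $z$ at each gap. Call it the {\em owner} of that gap for $z$. An owner is not thin, because all marked indices can be placed in its gap. By Claim 1, the owner of a gap owns all gaps to its left or all gaps to its right.

For $f$, this leaves the following pattern. For some $0\le p\le r$, a primary track $u$ owns gaps $0,\dots,p$. If $p<r$, a different primary track $v$ owns gaps $p+1,\dots,r$. No primary track holds $f$ at a point.

Call a point $a\in[r]$ {\em interior} if $a\ne p+1$. The two gaps next to it then have the same owner, which we denote by $c_a$. There are $r$ interior points if $p=r$, and $r-1$ otherwise.

\medskip
{\bf Claim 2.} For each interior point $a$, there is a thin secondary track $R^a$ of $c_a$ that holds $f$ at point $a$. Moreover, $R^a_i\not\subseteq\Gamma(f(J))$ whenever a marked index $i$ lies in a gap of $J$ owned by $c_a$.

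At each index, the secondary tracks of $c_a$ form a cover. So one of them, $R^a$, holds $f$ at point $a$. Track $c_a$ does not, and so $R^a_i\ne P_i(c_a)$ for every marked $i$. If $i$ lies in a gap owned by $c_a$, then $f(J)\in P_i(c_a)$, which gives $P_i(c_a)\subseteq\Gamma(f(J))$. By \eqref{eq:generic} and (c), $R^a_i\not\subseteq\Gamma(f(J))$, and in particular $f(J)\notin R^a_i$. Thus $R^a$ holds $f$ at neither gap next to point $a$, and it is thin by Claim 1. This proves Claim 2.

\medskip
{\bf Claim 3.} There is an irredundant family $\cW$ of sets $P_i(u)$ with $i\in B_0$ and, if $p<r$, sets $P_i(v)$ with $i\in B_{r+1}$. Its size is $r+1$ if $p=r$, and $r+2$ if $p<r$.

We use one operation several times. Suppose a track holds $z$ at gaps $d,\dots,d+w$ and at none of the $w$ points between them. Take $w+1$ sets of this track with marked indices, and single out one of them. Place the other $w$ indices at these points, and the index singled out in the gap where it then falls. Among the $w+1$ sets, $z(J)$ lies only in the one singled out. We call this {\em spreading} the sets over gaps $d,\dots,d+w$.

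If $p=r$, take $r+1$ sets of track $u$ with indices in $B_0$, and spread them over gaps $0,\dots,r$ of $f$. This gives each of them a private element.

Now let $p<r$, and put $q=r-1-p$. Reversing the order of the indices exchanges $p$ with $q$, $u$ with $v$, and $B_0$ with $B_{r+1}$, and it permutes the functions $g_{a,c}$. Since $p+q\ge1$, we may assume $p\ge1$.

Let $g=g_{p+1,v}$. By definition, track $v$ holds $g$ at point $p+1$ and at no other point. As $v$ is not thin, Claim 1 leaves two cases. In each case a table shows how to obtain private elements. In the tables, $U$ consists of sets of track $u$ with indices in $B_0$, and $V,V'$ consist of sets of track $v$ with indices in $B_{r+1}$.

{\em Case 1: $v$ owns gaps $p+1,\dots,r+1$ for $g$.} Take $\cW=U\cup V$ with $|U|=p+1$ and $|V|=q+2$.
\begin{center}\small
\begin{tabular}{c|c|l|l}
member of & $z$ & placement of $U$ & placement of $V$\\\hline
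$U$ & $f$ & spread over gaps $0,\dots,p$ & gap $p$\\
$V$ & $g$ & gap $p+1$ & spread over gaps $p+1,\dots,r+1$
\end{tabular}
\end{center}

{\em Case 2: $v$ owns gaps $0,\dots,p$ for $g$.} Take $\cW=U\cup V\cup V'$ with $|U|=1$, $|V|=p+1$ and $|V'|=q+1$, where the indices of $V$ precede those of $V'$.
\begin{center}\footnotesize
\begin{tabular}{c|c|l|l|l}
member of & $z$ & $U$ & $V$ & $V'$\\\hline
$U$ & $f$ & gap $0$ & gap $0$ & gap $0$\\
$V$ & $g$ & gap $0$ & spread over gaps $0,\dots,p$ & points $p+2,\dots,r+1$\\
$V'$ & $f$ & point $1$ & gap $1$ & spread over gaps $p+1,\dots,r$
\end{tabular}
\end{center}

In each row, every set outside the part named in the first column is placed either in a gap owned by the other track, or at a point where its own track does not hold $z$. For the last row this uses $p\ge1$. In both cases $|\cW|=p+q+3=r+2$, which proves Claim 3.

\medskip
{\em Adding the thin tracks.} Place the blocks $B_0,\dots,B_p$ in gap $0$ and, if $p<r$, the blocks $B_{p+2},\dots,B_{r+1}$ in gap $r$. Let $e_0$ be the resulting value of $f$. It lies in every member of $\cW$. By Claim 2, for each interior point $a$ and each $i\in B_a$, there is an element $y_i\in R^a_i\setminus\Gamma(e_0)$. No member of $\cW$ contains $y_i$.

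Fix a private element for each member of $\cW$. For the interior points $a$, choose $j_a\in B_a$ independently and uniformly. We want $R^a_{j_a}$ to avoid the fixed private elements and all $y_{j_{a'}}$ with $a'\ne a$. These are at most $2r+1$ elements, and they are independent of $j_a$. Since $R^a$ is thin, each lies in $R^a_{j_a}$ with probability at most $\tau/b$. As $r(2r+1)\tau<b$, some choice works for all $a$.

Add these sets $R^a_{j_a}$ to $\cW$. The element $y_{j_a}$ is private to $R^a_{j_a}$, so we obtain an irredundant family of $2r+1$ sets. Finally, place $B_0$ in gap $0$, each $j_a$ at point $a$, and $B_{r+1}$ in gap $r$. The resulting value of $f$ lies in all $2r+1$ sets. This is the desired contradiction.
\end{proof}

\begin{theorem}\label{thm:alg}
For every fixed $\tau\ge3$, set cover on $\tau$-SNC systems with unit weights and layer depth one has a deterministic $\lceil\tau/2\rceil$-approximation algorithm that runs in $\Phi(\opt)\log^{O(1)}N$ rounds on $\Phi(\opt)N^{O(\tau)}$ machines, for a computable function $\Phi$. No FPT algorithm achieves a smaller constant ratio on these instances, assuming $\mathrm{FPT}\ne\mathrm{W[1]}$ if $\tau$ is even and PIH if $\tau$ is odd.
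\end{theorem}

\begin{proof}
By Lemma~\ref{lem:irr}, all recursive calls are on depth-one systems. By induction on $k$, any collection returned by Cover$(X,\cS,k)$ is a cover with at most $rk$ sets.

We show by induction that a cover is returned when $\opt=k$. This is clear for $k=0$. If Probe returns a list, then the list contains a safe move $(\cA,j)$ by Lemma~\ref{lem:probe}. One of the guesses $k'\le k-j$ is the optimum of the residual instance, and that call succeeds. If Probe never returns a list, Lemma~\ref{lem:main} applies. So running Cover for $k=0,1,2,\dots$ until it succeeds gives a cover with at most $r\cdot\opt$ sets.

For the resources, let $\Phi_0(k)$ denote a sufficiently large computable function. There are $N^{O(\tau)}$ tests, and $T\le\Phi_0(k)\log N$, so the weights have $O(\Phi_0(k)\log N)$ bits. Probabilities are computed by parallel summation, and base group sets by trying all collections of at most $\tau$ sets. By Lemmas~\ref{lem:irr} and~\ref{lem:pack}, $|\mathcal E|^k\le\Phi_0(k)$. Every sequential loop, including line~\ref{l:greedy} of Probe, has at most $\Phi_0(k)\log N$ iterations. The last line of Cover examines at most $T^r$ choices in parallel.

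The recursion has depth at most $k$ and branches at most $\Phi_0(k)\ln N$ ways. Since $(\ln N)^k\le k!\,N$, the total number of calls is at most a function of $k$ times $N$. This gives the stated bounds. The last assertion follows from Theorems~\ref{thm:even} and~\ref{thm:odd}.
\end{proof}

\section{Conclusion and Discussion}\label{sec5}

In polynomial time, the $\tau$-SNC property gives the same ratio as frequency $\tau$. With the cover size as a parameter, the two differ. Frequency $\tau$ becomes exactly solvable, while for $\tau\ge4$ the ratio of \cite{Agarwal,RZZ} cannot be brought below $\lfloor\tau/2\rfloor$ unless $\mathrm{FPT}=\mathrm{W[1]}$. For unit weights, depth one and $\tau\ge3$, the threshold is $\lceil\tau/2\rceil$ under the hypotheses of Theorem~\ref{thm:alg}.

Our algorithm does not handle general weights or $L\ge2$. In those cases the best FPT ratio lies between our lower bounds and $\tau$. We also leave open the case $\tau=2$, and whether Theorem~\ref{thm:odd} follows from $\mathrm{FPT}\ne\mathrm{W[1]}$. Finally, the function $\Phi$ comes from hypergraph Ramsey numbers and is very large. It would be interesting to reach the same ratio with a single-exponential dependence on the parameter.

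\begin{thebibliography}{99}\small

\bibitem{Agarwal} A. Agarwal, V. T. Chakaravarthy, A. R. Choudhury, S. Roy, Y. Sabharwal. Distributed and parallel algorithms for set cover problems with small neighborhood covers. FSTTCS 2013, 249--261. arXiv:1312.7217.

\bibitem{BKL} A. Badanidiyuru, R. Kleinberg, H. Lee. Approximating low-dimensional coverage problems. SoCG 2012.

\bibitem{BKMN} K. Bringmann, L. Kozma, S. Moran, N. S. Narayanaswamy. Hitting set for hypergraphs of low VC-dimension. ESA 2016. arXiv:1512.00481.

\bibitem{BG} H. Br\"onnimann, M. T. Goodrich. Almost optimal set covers in finite VC-dimension. Discrete Comput. Geom. 14 (1995).

\bibitem{DGKR} I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. SIAM J. Comput. 34 (2005).

\bibitem{ER} P. Erd\H{o}s, R. Rado. Intersection theorems for systems of sets. J. London Math. Soc. 35 (1960).

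\bibitem{FPST} G. Fabia\'nski, M. Pilipczuk, S. Siebertz, S. Toru\'nczyk. Progressive algorithms for domination and independence. STACS 2019. arXiv:1811.06799.

\bibitem{GLRSW} V. Guruswami, B. Lin, X. Ren, Y. Sun, K. Wu. Parameterized Inapproximability Hypothesis under ETH. STOC 2024. arXiv:2311.16587.

\bibitem{GR} V. Guruswami, X. Ren. Almost optimal FPT inapproximability for $k$-SetCover. arXiv:2609.19685, 2026.

\bibitem{GRS} V. Guruswami, X. Ren, S. Sandeep. Baby PIH: parameterized inapproximability of Min CSP. CCC 2024.

\bibitem{Haussler} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. J. Combin. Theory Ser. A 69 (1995).

\bibitem{KLM} Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM 66 (2019).

\bibitem{KM} Karthik C. S., D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775, 2026.

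\bibitem{KR} S. Khot, O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. J. Comput. System Sci. 74 (2008).

\bibitem{KSSU} M. Kundu, S. Saha, S. Saurabh, A. Upasana. Fixed budget vs.\ covering target: the partial set cover boundary for bounded VC-dimension. arXiv:2608.03801, 2026.

\bibitem{Lin} B. Lin. Constant approximating $k$-clique is W[1]-hard. STOC 2021.

\bibitem{LZ} B. Lin, X. Zheng. Near-logarithmic inapproximability of parameterized set cover. arXiv:2609.19623, 2026.

\bibitem{Liu} Y. Liu, Y. Chen, S. Li, B. Lin, X. Zheng. On average Baby PIH and its applications. STACS 2025.

\bibitem{LRSZ} D. Lokshtanov, M. S. Ramanujan, S. Saurabh, M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. SODA 2020.

\bibitem{RZZ} Y. Ran, Y. Zhang, Z. Zhang. A parallel algorithm for minimum weight set cover with small neighborhood property. arXiv:2202.03872, 2022.

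\bibitem{Rao} A. Rao. Parallel repetition in projection games and a concentration bound. SIAM J. Comput. 40 (2011).

\bibitem{Zhu} X. Zhu. The fractional version of Hedetniemi's conjecture is true. European J. Combin. 32 (2011).

\end{thebibliography}
\end{document}
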